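# A short proof of the diameter bounds for complete-link

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta and Laber proved that, in every metric space, the maximum diameter of the $k$-clustering built by `complete-linkage` is within a factor $2k-2$ of the optimum for $2\le k\le 4$, and within a factor $k^{1.30}$ for $k>4$. We give a short proof by minimal counterexample. It yields the same factors with respect to the optimal *average* diameter, so it also subsumes their other upper bound for this method. A separate short argument shows that the approximation factor for the maximum diameter is at most $k^{1+o(1)}$, which matches the exponent of the known lower bound.

## 1 Introduction

A hierarchical clustering describes a data set at every resolution at once, through a sequence of nested partitions. Linkage methods build one from the bottom up, by repeatedly merging the two closest clusters. Among them, `complete-linkage` is the usual choice when compact clusters are wanted, so it is natural to ask how far its diameters can be from the optimum.

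The best answer we know of for general metric spaces is due to Dasgupta and Laber [2024], and its proof is intricate. The main purpose of this paper is to give a simple one.

### 1.1 Our Results

Throughout, $(\mathcal X,dist)$ is a metric space with $n$ points, and $\mathrm{diam}(S)$ is the largest distance between two points of $S$. Over all partitions of $\mathcal X$ into $k$ clusters, let $\mathrm{OPT_{DM}}(k)$ be the least maximum diameter and $\mathrm{OPT_{AV}}(k)$ the least average diameter. Clearly $\mathrm{OPT_{AV}}(k)\le \mathrm{OPT_{DM}}(k)$. Let $R$ be the maximum diameter of the $k$-clustering built by `complete-linkage`. The cases $k=1$ and $k=n$ are trivial, so we assume $2\le k<n$.

**Arbitrary $k$.** In Section 3 we prove that
$$R\le (2k-2)\,\mathrm{OPT_{AV}}(k)\ \text{ for } k\le4,\qquad R\le k^{\log_4 6}\,\mathrm{OPT_{AV}}(k)\ \text{ for } k>4,$$
where $\log_46<1.30$. This implies both main theorems of Dasgupta and Laber. Their Theorem 4.5 gives these factors with respect to $\mathrm{OPT_{DM}}(k)$, and their Theorem 3.3 gives $R\le k^{\log_23}\,\mathrm{OPT_{AV}}(k)$.

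Their proof of Theorem 4.5 follows the execution merge by merge. An auxiliary algorithm maintains families of clusters, a dynamic graph, a forest and a set of excluded clusters. Its invariant takes seven propositions to establish, and a spanning-tree analysis follows.

Our proof maintains nothing along the execution. It combines one observation about `complete-linkage` with a small lemma on directed graphs to shrink a minimal counterexample in a single step. Sections 2 and 3, with the inequality in Appendix A, contain the whole proof.

**Large values of $k$.** In Section 4 we use the same observation to prove that $R\le k^{1+O(1/\log\log k)}\,\mathrm{OPT_{DM}}(k)$. To our knowledge this bound is new. Its constants are poor, so it improves on Section 3 only for very large $k$. We do not settle whether the factor is $O(k)$.

**Other methods.** In Section 5 we recover, in a few lines, the bounds of Dasgupta and Laber for `average-linkage` and `minimax`.

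### 1.2 Related Work

**Complete-link.** For general metrics, Dasgupta and Long [2005] proved an $\Omega(\log k)$ lower bound on the approximation factor. Arutyunova et al. [2021, 2024] raised it to $\Omega(k)$, and proved the upper bounds $O(k^2)$ and then $O(k^{\log_23})$. We know of no earlier proof of the $k^{1.30}$ bound other than the original one. In Euclidean space of fixed dimension, Ackermann et al. [2014] obtained the factor $O(\log k)$, which Großwendt and Röglin [2015] reduced to $O(1)$.

**Average-link.** Laber and Batista [2024] build on the approach of Dasgupta and Laber to bound the maximum diameter of `average-linkage`.

**Ideas we borrow.** Three ingredients of Section 3 come from Dasgupta and Laber:

- a set that contains two clusters bounds the height of the next merge;
- it pays to discard the last cluster that remains inside such a set;
- a diameter estimate with coefficients $1,1,2,\dots,2$ leads to the exponent $\log_46$.

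What is new is the way to reach that estimate, namely the minimal counterexample and Lemma 3.2. Section 4 uses the standard minimality argument behind Hall's theorem. It also uses an idea of Ackermann et al.: two clusters that meet the same pieces of a fine cover are cheap to merge.

## 2 Preliminaries

For clusters $A$ and $B$, let $\mathrm{dist_{CL}}(A,B)=\max\{dist(a,b)\mid a\in A,\ b\in B\}$.

> **Algorithm 1** (`complete-linkage`)
>
> 1. Let $\mathcal C^0$ be the partition of $\mathcal X$ into single points.
> 2. For $i=1,\dots,n-1$, obtain $\mathcal C^i$ from $\mathcal C^{i-1}$ by merging two clusters that minimize $\mathrm{dist_{CL}}$, with ties broken arbitrarily.

The *height* of a merge is its value of $\mathrm{dist_{CL}}$. We call the $k+1$ clusters of $\mathcal C^{n-k-1}$ *colors*, so that each point has exactly one color.

Let $0\le t<R$. Since
$$\mathrm{diam}(A\cup B)=\max\{\mathrm{diam}(A),\mathrm{diam}(B),\mathrm{dist_{CL}}(A,B)\},$$
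all clusters have diameter at most $t$ until the first merge of height greater than $t$. That merge is therefore one of the first $n-k$. Let $g_t(x)$ be the cluster that contains $x$ just before it. Then
$$g_t(x)\text{ has diameter at most }t,\text{ lies inside the color of }x,\text{ and can only grow with }t.\tag{1}$$

The only other fact we need is that all colors but one leave a set by the time the height reaches its diameter.

**Proposition 2.1.** *For every nonempty $T\subseteq\mathcal X$ with diameter $d<R$, there is a color $c(T)$ such that $g_d(x)\not\subseteq T$ for all $x\in T\setminus c(T)$.*

*Proof.* Just before the first merge of height greater than $d$, any two distinct clusters have $\mathrm{dist_{CL}}>d$. Hence at most one of them lies inside $T$. Let $c(T)$ be its color, or any color if there is no such cluster. ∎

## 3 A bound on the diameter of complete-link

Let $p=\log_k(2k-2)$ if $k\le4$, and $p=\log_46$ if $k>4$. Define the *weight* of a set $T$ as $\mathrm{diam}(T)^{1/p}$.

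A target clustering covers $k+1$ colors with $k$ sets. Our plan is to unite some of these sets and give up one color, without increasing the total weight. Proposition 3.1 says which unions we can afford, and Lemma 3.2 finds one.

**Proposition 3.1.** *If $2\le \ell\le k$ and $a_1\ge\dots\ge a_\ell\ge0$, then*
$$a_1+a_2+2(a_3+\dots+a_\ell)\le\big(a_1^{1/p}+\dots+a_\ell^{1/p}\big)^p .$$

This is essentially Proposition C.3 of Dasgupta and Laber. Appendix A derives it from Minkowski's inequality.

**Lemma 3.2.** *Consider a directed graph without loops on $\{1,\dots,m\}$, where $m\ge2$. For $i\le r$, let $S_i(r)$ be the set of vertices, including $r$, that can reach $r$ in the subgraph induced by $\{1,\dots,i-1\}\cup\{r\}$. Then there are $i<r$ such that $S_i(r)$ contains every out-neighbor of $i$.*

*Proof.* Suppose not. We show by induction on $i$ that every vertex $j<i$ belongs to at least two of the sets $S_i(i),\dots,S_i(m)$. For $i=m$ this is absurd.

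For $i=1$ there is nothing to prove. Assume the claim for some $i<m$. Then the sets $S_i(r)$ with $r>i$ cover all vertices other than $i$. None of them contains every out-neighbor of $i$, so two of them, say $S_i(r)$ and $S_i(r')$, each contain an out-neighbor of $i$. Hence all vertices of $S_i(i)$, including $i$, belong to both $S_{i+1}(r)$ and $S_{i+1}(r')$. Any other vertex $j<i$ already belongs to two sets $S_i(q)$ with $q>i$, and $S_i(q)\subseteq S_{i+1}(q)$. ∎

We can now prove the main theorem.

**Theorem 3.3.** *Every $k$-clustering $\mathcal T$ satisfies*
$$R^{1/p}\le\sum_{T\in\mathcal T}\mathrm{diam}(T)^{1/p}.\tag{2}$$
*Consequently $R\le k^p\,\mathrm{OPT_{AV}}(k)\le k^p\,\mathrm{OPT_{DM}}(k)$, where $k^p=2k-2$ for $k\le4$ and $k^p<k^{1.30}$ for $k>4$.*

*Proof.* Call a collection of $m$ disjoint nonempty sets *crowded* if its union is a union of more than $m$ colors. The clustering $\mathcal T$ is crowded. Suppose that (2) fails. Among the crowded collections of total weight less than $R^{1/p}$, choose one, $T_1,\dots,T_m$, with the fewest sets. Then $m\le k$. Write $d_j=\mathrm{diam}(T_j)$, and number the sets so that $d_1\le\dots\le d_m<R$.

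If $x\in T_j\setminus c(T_j)$, then $g_{d_j}(x)$ has a point outside $T_j$ by Proposition 2.1. By (1), this point is within $d_j$ of $x$ and has the color of $x$, so it belongs to a set of the collection. Thus
$$\text{every }x\in T_j\setminus c(T_j)\text{ is within }d_j\text{ of a point of some }T_{j'}\text{ with }j'\ne j.\tag{3}$$
In particular $m\ge2$, since for $m=1$ the set $T_1$ would contain two colors and violate (3).

Draw an arc from $j$ to $j'\neq j$ whenever some point of $T_j$ is within $d_j$ of some point of $T_{j'}$. Take $i<r$ as in Lemma 3.2, and let
$$S=S_i(r),\qquad W=\bigcup_{j\in S}T_j,\qquad c=c(T_i).$$
Build $W$ from $T_r$ by adding the other sets in order of their graph distance to $r$ within $S$. Each added set $T_j$ has diameter $d_j$ and comes within $d_j$ of an earlier set, so it raises the diameter by at most $2d_j$. Moreover, $S$ contains every out-neighbor of $i$, so by (3) *every* point of $T_i\setminus c$ is within $d_i$ of a point of $W$. Adding $T_i\setminus c$, whose own diameter is at most $d_i$, therefore raises the diameter by at most $d_i$. Altogether,
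$$\mathrm{diam}\big(W\cup(T_i\setminus c)\big)\ \le\ d_r+d_i+2\sum_{j\in S\setminus\{r\}}d_j\ \le\ \Big(\sum_{j\in S\cup\{i\}}d_j^{1/p}\Big)^p.\tag{4}$$
The last step is Proposition 3.1, which applies because $j<i<r$ for all $j\in S\setminus\{r\}$.

Now replace the sets $T_j$ with $j\in S\cup\{i\}$ by their union, delete the points of color $c$ from every set, and drop any empty sets. At most $m-1$ sets remain, and their union is a union of at least $m$ colors, so they form a crowded collection. By (4), the total weight has not increased. This contradicts the choice of $m$ and proves (2).

Finally, take $\mathcal T$ with average diameter $\mathrm{OPT_{AV}}(k)$. By concavity of $x\mapsto x^{1/p}$, the right side of (2) is at most $k\,\mathrm{OPT_{AV}}(k)^{1/p}$. ∎

## 4 A better bound for large $k$

The proof above gives up one color at a time. A region that meets many optimal clusters can afford to give up many colors, and this brings the exponent arbitrarily close to $1$.

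If $\mathrm{OPT_{DM}}(k)=0$, then $R=0$ by Theorem 3.3. So we rescale to $\mathrm{OPT_{DM}}(k)=1$ and fix an optimal $k$-clustering.

Let $Q$ be an inclusion-minimal set of colors whose union $Y$ meets fewer than $|Q|$ optimal clusters. It exists because the set of all $k+1$ colors has this property. The nonempty intersections of $Y$ with the optimal clusters are called *cells*. Each has diameter at most $1$.

**Proposition 4.1.** *Any $j\ge1$ cells together meet more than $j$ colors.*

*Proof.* Otherwise, remove from $Q$ the colors they meet. This removes between $1$ and $j$ colors and at least $j$ cells, which contradicts the minimality of $Q$. ∎

For $x\in Y$, let $B(x,\rho)=\{y\in Y\mid dist(x,y)\le\rho\}$. Let $V(\rho)$ be the minimum, over $x\in Y$, of the number of cells that meet $B(x,\rho)$. Then $1\le V(\rho)\le k$. The next lemma shows that $V$ grows almost linearly up to radius $R$.

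**Lemma 4.2.** *Let $s\ge2$ be an integer and let $\rho\ge1$. If $12s\rho\le R$ and $V(\rho)\ge2^{s-1}-1$, then $V(12s\rho)\ge s\,V(\rho)$.*

*Proof.* Fix $x\in Y$ and let $L=(12s-10)\rho$. Let $Z$ be a maximal subset of $B(x,L)$ whose pairwise distances exceed $3\rho$. The balls $B(z,\rho)$ with $z\in Z$ lie in $B(x,12s\rho)$, and no cell meets two of them. It therefore suffices to show that $|Z|\ge s$.

Suppose that $|Z|\le s-1$. Assigning each point to a nearest point of $Z$ splits $B(x,L)$ into at most $s-1$ *pieces* of diameter at most $6\rho$. Mark the color $c(U)$ for every nonempty union $U$ of pieces with $\mathrm{diam}(U)<R$. At most $2^{s-1}-1\le V(\rho)$ colors are marked. The cells that meet $B(x,\rho)$ lie in $B(x,2\rho)$, and by Proposition 4.1 they meet more than $V(\rho)$ colors. So some $y\in B(x,2\rho)$ has an unmarked color.

For $j=0,\dots,s-1$, the cluster $g_{12j\rho}(y)$ lies in $B(x,L)$ by (1). Let $U_j$ be the union of the pieces that it meets. For $j\le s-2$ we have
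$$\mathrm{diam}(U_j)\le 6\rho+12j\rho+6\rho=12(j+1)\rho<R$$
and $y\in U_j\setminus c(U_j)$. Proposition 2.1 and (1) then give $g_{12(j+1)\rho}(y)\not\subseteq U_j$. Hence $\emptyset\ne U_0\subsetneq U_1\subsetneq\dots\subsetneq U_{s-1}$. This requires at least $s$ pieces, a contradiction. ∎

**Theorem 4.3.** *For every integer $s\ge2$,*
$$R\le 24^s\,k^{1+\log_s12}\,\mathrm{OPT_{DM}}(k).$$
*In particular, $R\le k^{1+O(1/\log\log k)}\,\mathrm{OPT_{DM}}(k)$ as $k\to\infty$.*

*Proof.* Let $j=\lfloor\log_sk\rfloor$. If the first bound fails, then $R\ge24^s(12s)^j$. Starting from $\rho=1$, apply Lemma 4.2 a total of $s$ times with parameter $2$ to get $V(24^s)\ge2^s$. Then apply it $j$ times with parameter $s$ to get
$$V\big(24^s(12s)^j\big)\ge2^ss^j>s^{j+1}>k,$$
which is impossible. For the second bound, take $s=\lceil\sqrt{\ln k}\,\rceil+1$. ∎

## 5 Other linkage methods

Let $\mathtt{Link}_f$ be Algorithm 1 with $\mathrm{dist_{CL}}$ replaced by a function $f$ such that
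$$\min\{dist(a,b)\mid a\in A,\ b\in B\}\le f(A,B)\le\mathrm{diam}(A\cup B).$$
Let $\mathrm{cost}$ be a function on clusters that vanishes on single points and satisfies
$$\mathrm{cost}(A\cup B)\le\max\{\mathrm{cost}(A),\mathrm{cost}(B),f(A,B)\}.$$
This is the setting of Section 5 of Dasgupta and Laber. It includes `average-linkage`, with the average pairwise distance as cost, and `minimax`, with the radius as cost. A simpler form of our argument proves their Theorem 5.2.

**Theorem 5.1.** *Every cluster in the $k$-clustering built by $\mathtt{Link}_f$ has cost at most $k^{\log_23}\,\mathrm{OPT_{AV}}(k)$.*

*Proof.* In this proof, let $p=\log_23$, take the colors from $\mathtt{Link}_f$, and let $R$ be the largest value of $f$ among its first $n-k$ merges. By induction, each cluster of the $k$-clustering has cost at most $R$, so it suffices to prove (2). If (2) fails, choose $T_1,\dots,T_m$ as in the proof of Theorem 3.3. The set $T_1$ meets at least two colors, since otherwise deleting its color would leave a crowded collection with fewer sets and no more weight.

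Stop just before the first merge with $f>d_1$. Each cluster then lies inside a color. By the upper bound on $f$, at most one cluster lies inside $T_1$, so some cluster has points both in $T_1$ and outside it. By the lower bound on $f$, this cluster is connected by steps of length at most $d_1$. One such step joins $T_1$ to another set $T_j$. Minkowski's inequality now gives
$$\mathrm{diam}(T_1\cup T_j)\le 2d_1+d_j=\int\big(\mathbf 1_{[0,d_1]}+\mathbf 1_{[0,d_j]}\big)^p\le\big(d_1^{1/p}+d_j^{1/p}\big)^p .$$
Uniting $T_1$ and $T_j$ therefore contradicts the choice of $m$. ∎

## A Proof of Proposition 3.1

We first check that $2s-2\le s^p$ for every integer $s$ with $2\le s\le k$. For $k\le3$ this is immediate from the definition of $p$. For $k\ge4$ we have $p=\log_46$. The convex function $s^p-2s+2$ vanishes at $s=4$, and it is positive at $s=3$ and $s=5$ because $3^p=4.136\ldots$ and $5^p=8.005\ldots$. Hence it is nonnegative at every positive integer.

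Let $u_j$ be the indicator function of $[0,a_j]$, and let $N=u_1+\dots+u_\ell$. The function $u_1+u_2+2(u_3+\dots+u_\ell)$ equals $N$ where $N\le1$ and equals $2N-2$ elsewhere, so it is at most $N^p$. Integrating and applying Minkowski's inequality,
$$a_1+a_2+2(a_3+\dots+a_\ell)\le\|N\|_p^p\le\Big(\sum_{j=1}^\ell\|u_j\|_p\Big)^p=\Big(\sum_{j=1}^\ell a_j^{1/p}\Big)^p.\qquad ∎$$
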